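\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lm}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\les}{\lesssim}
\newcommand{\vp}{\varphi}
\newcommand{\om}{\omega}
\newcommand{\T}{\theta}
\newcommand{\pa}{\partial}

\title{The exact detection boundary for testing normality of innovations in stationary first-order random coefficient autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Song proposed an information matrix test for normality of innovations and left open its extension to random coefficient models, where residuals are not available. This study determines how well any test can perform in the stationary first-order random coefficient autoregression. The coefficient is independent of the innovations and has finite variance and a fixed density $g$ whose derivative is of bounded variation. The innovations have mean zero and a variance in a known compact subinterval of $(0,\infty)$. We show that the detection boundary in Kolmogorov distance is $C_*\log n/\sqrt n$, with an explicit constant $C_*$ determined by $g$. For any smaller constant, the worst-case power of every test is asymptotically no greater than its size, even if $g$ is known. For any larger constant, one test that does not use $g$ has size tending to zero and worst-case power tending to one. For models of order $p\ge2$ with nondegenerate normal coefficients and fixed initial values, we give a lower bound of order $n^{-1/(p+1)}$.
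\end{abstract}

\section{Introduction}

Normality of the innovations of a time series model is usually checked through residuals. In parametric location-scale models, the residuals differ from the innovations only through estimation error, and the behavior of the classical tests is well understood. See \cite{KY} for the Jarque--Bera test in GARCH models and \cite{KL} for tests based on the residual empirical process. Nonparametric AR-ARCH models are treated in \cite{NS}.

Liu and Song \cite{LS} took a different route. They turned the information matrix (IM) test of White \cite{W} into a normality test and applied it to threshold moving average, GARCH and double autoregressive (DAR) models. Their test is computed from the Gaussian quasi-likelihood, and in their concluding remarks they suggest using it in random coefficient models, where residuals are hard to obtain. This raises the question of how much such an extension could achieve. Is the lack of residuals only an inconvenience, or does it limit the power of every test?

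Parameter estimation in random coefficient autoregressive (RCA) models is classical \cite{NQ,AHS}. Fink and Kreiss \cite{FK} obtained approximate residuals for a bootstrap from the observations whose lagged value is small, and our test also relies on these observations. For random coefficient regression with independent data, see \cite{BH,HKM} on estimation and \cite{DEPS} on tests for the shape of the coefficient density. Our problem is also related to deconvolution with heteroscedastic errors \cite{DM}. The closest rates known to us concern deconvolution of a distribution function when the error characteristic function decays like $|\xi|^{-\beta}$. For smooth target densities, a uniform central limit theorem holds if $\beta<1/2$ \cite{ST}, and the pointwise risk is $O(\sqrt{\log n/n})$ if $\beta=1/2$ \cite{DGJ}. We are not aware of a minimax rate, or of an exact constant, for testing the innovation distribution of an RCA model.

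In this study, we obtain both for the stationary model $X_t=A_tX_{t-1}+e_t$. Under the assumptions of Section \ref{Sec:2}, which include a smoothness condition on the density $g$ of $A_t$ but none on the law of $e_t$, the detection boundary in Kolmogorov distance is
\begin{equation}\label{Cstar}
C_*\frac{\log n}{\sqrt n},\qquad C_*=\frac{1}{2\pi\|g\|_2\sqrt\kappa},\qquad
\kappa=\E\Big[\Big(1+\sum_{k\ge1}(A_1\cdots A_k)^2\Big)^{-1/2}\Big].
\end{equation}
Thus no extension of the IM test, and no other test, can match the rate $n^{-1/2}$ that the Kolmogorov--Smirnov test has for observed innovations. On the other hand, not knowing $g$ costs nothing, even in the constant.

We use the minimax framework of \cite{IS}. Exact constants for sup-norm testing over H\"older classes come from alternatives with a bump at a single scale \cite{LT}. Here all scales between $n^{-1/2}$ and $1$ contribute equally, and the log-likelihood ratios of the least favorable alternatives are logarithmically correlated. To control their mixture, we adapt to Markov likelihoods the truncation used by Berestycki \cite{B} for Gaussian multiplicative chaos. A threshold of the same kind occurs in detecting a path in a tree \cite{ACHZ}.

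Section \ref{Sec:2} states the lower bound and constructs a test that attains it. Section \ref{Sec:3} discusses the IM test, the DAR model and models of higher order. Section \ref{Sec:4} concludes, and all proofs are in the Appendix.

\section{Main results}\label{Sec:2}

Consider the RCA(1) model
\begin{equation}\label{model}
X_t=A_tX_{t-1}+e_t,\qquad t\in\mathbb Z,
\end{equation}
where $\{A_t\}$ and $\{e_t\}$ are independent sequences of i.i.d.\ random variables. We write $A$ for a generic coefficient. Its law does not depend on $n$ and satisfies the following conditions.
\begin{enumerate}
\item[\bf A1.] $\E A^2<\infty$ and $\E\log|A|<0$.
\item[\bf A2.] $A$ has an absolutely continuous density $g$, and $g'$ is of bounded variation on $\R$.
\end{enumerate}
Condition {\bf A2} holds for the normal, Student, logistic, Laplace and triangular densities. It implies that $g$ is Lipschitz and bounded.

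Fix a compact interval $\Omega=[\om_1,\om_2]\subset(0,\infty)$. The distribution function $F$ of $e_t$ belongs to the class $\cP$ of all distributions with mean zero and variance in $\Omega$. Under {\bf A1}, (\ref{model}) has the stationary and ergodic solution $X_t=\sum_{k\ge0}A_t\cdots A_{t-k+1}e_{t-k}$, and $C_*$ in (\ref{Cstar}) is positive and finite. We observe $X_0,\dots,X_n$ and denote their law by $P_F$.

Let $\Phi_\om$ and $\vp_\om$ be the distribution function and the density of $N(0,\om)$, and put
\[
d(F)=\inf_{\om\in\Omega}\|F-\Phi_\om\|_\infty,\qquad
\cP_n(c)=\Big\{F\in\cP: d(F)\ge c\,\frac{\log n}{\sqrt n}\Big\}.
\]
The hypotheses are
\[
H_0: F=\Phi_\om\ \mbox{for some }\om\in\Omega\qquad\mbox{vs.}\qquad H_1: F\in\cP_n(c).
\]
A test is a measurable function of the data with values in $[0,1]$, which gives the probability of rejection.

\begin{theorem}\label{lower}
Suppose that {\bf A1} and {\bf A2} hold, and let $0<c<C_*$ and $\om\in\Omega$. Then every sequence of tests $\Lambda_n$, possibly depending on $g$ and $\om$, satisfies
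\[
\limsup_{n\to\infty}\Big(\inf_{F\in\cP_n(c)}\E_F\Lambda_n-\E_{\Phi_\om}\Lambda_n\Big)\le0 .
\]
\end{theorem}

\begin{remark}
The rate can be explained informally. About $ns$ observations have $|X_{t-1}|\le s$, and only these resolve $F$ at scale $s$. A bump in $F$ of height $\epsilon$ and width $s$ gives each of them information of order $\epsilon^2/s$. The total, $n\epsilon^2$, does not depend on $s$. Stacking bumps of height $n^{-1/2}$ at all dyadic scales gives a peak of order $\log n/\sqrt n$ and information of order $\log n$. This is comparable to the entropy of the unknown location of the peak.
\end{remark}

We now construct a test that does not use $g$. Throughout, $\hat f(\xi)=\int e^{i\xi y}f(y)dy$, the characteristic function of $F$ is $\hat F$, and
\[
\ell=\log n,\qquad h=(\ell/n)^{1/2},\qquad \delta=n^{-2/3}.
\]
First we thin the data so that the lagged values are evenly spread near zero. Call the intervals $[k\delta,(k+1)\delta)$, $k\in\mathbb Z$, cells. For $\nu>0$ let $m_\nu=\lceil\nu n\delta\rceil$. Set $I_t^\nu=1$ if $X_{t-1}$ is among the first $m_\nu$ terms of $X_0,X_1,\dots$ that fall in its cell, and $I_t^\nu=0$ otherwise. A cell is {\it $\nu$-full} if it contains at least $m_\nu$ of $X_0,\dots,X_{n-1}$.

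The first statistic examines the frequencies up to $\ell$. With $\nu_0=\ell^{-1/4}$ and $\rho=\delta\lfloor\ell^{-5/4}/\delta\rfloor$, define
\begin{align*}
M_j(\xi)&=\frac{\delta}{j\rho\, m_{\nu_0}}\sum_{t=1}^nI_t^{\nu_0}\,1\{0\le X_{t-1}<j\rho\}\,e^{i\xi X_t/j},\qquad j=1,2,\\
R_n(\om)&=\int_0^\ell\big|M_1(\xi)-e^{-3\om\xi^2/8}M_2(\xi)\big|\log_2\Big(\frac{2\ell}{\xi}\Big)\frac{d\xi}{\xi}.
\end{align*}
If some cell in $[0,2\rho)$ is not $\nu_0$-full, we set $R_n(\om)=\infty$ instead. The unknown $g$ enters $M_1$ and $M_2$ through nearly the same factor, so $R_n(\om)$ checks the scaling relation $\hat F(\xi)=e^{-3\om\xi^2/8}\hat F(\xi/2)$ of the normal law.

The second statistic examines the higher frequencies. Fix an even probability density $K$ such that $\hat K$ is smooth and supported in $[-1,1]$. Fix also a smooth even $\chi:\R\to[0,1]$, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Put $B(\xi)=\hat K(h\xi)\{1-\chi(\xi/\ell)\}$. Let $\mathcal W$ be the set of smooth compactly supported $w:\R\to\mathbb C$ with $w(-v)=\overline{w(v)}$ and $\|w\|_2=1$. For $w\in\mathcal W$ and $\nu>0$, define the real-valued quantities
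\begin{align*}
\psi(x,y)&=\frac1{2\pi}\int i\,\mathrm{sgn}(\xi)B(\xi)w(x\xi)e^{i\xi y}d\xi,\\
S(u)&=\frac{\delta}{m_\nu}\sum_{t=1}^nI_t^\nu\,\psi(X_{t-1},X_t-u),\qquad
T_n(w,\nu)=\frac{\sqrt{2\pi\nu n}}{\ell}\max_{u\in\mathcal G}|S(u)|,
\end{align*}
where $\mathcal G=[-\ell,\ell]\cap n^{-1/2}\mathbb Z$.

Finally, fix a sequence $(w_j,\nu_j)_{j\ge1}$ that is dense in $\mathcal W\times(0,\infty)$, with the $L^2$ metric on $\mathcal W$. Given an integer $J_n$, the test $\Lambda_n^*$ accepts $H_0$ if and only if some $\om\in\Omega$ satisfies both
\begin{equation}\label{test}
R_n(\om)\le\frac{\ell^{7/8}}{\sqrt n}\qquad\mbox{and}\qquad
\max_{1\le j\le J_n}T_n(w_j,\nu_j)\le(1+\ell^{-1/4})\sqrt{\vp_\om(0)}.
\end{equation}

\begin{theorem}\label{upper}
There is a sequence $J_n\to\infty$, not depending on $g$, such that for every $g$ satisfying {\bf A1} and {\bf A2} and every $c>C_*$,
\[
\sup_{\om\in\Omega}\E_{\Phi_\om}\Lambda_n^*\longrightarrow0\qquad\mbox{and}\qquad
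\inf_{F\in\cP_n(c)}\E_F\Lambda_n^*\longrightarrow1 .
\]
\end{theorem}

\begin{remark}\label{rm_mom}
Theorem \ref{upper} covers discrete innovations and innovations with infinite fourth moment, but these are not the source of the lower bound. The alternatives used for Theorem \ref{lower} have smooth densities whose ratio to $\vp_\om$ tends to one uniformly. They can also be made to share any fixed number of moments with $\Phi_\om$, by giving the function $\zeta$ in the proof enough vanishing moments.
\end{remark}

\section{Applications}\label{Sec:3}

\subsection{The IM test and the first-order DAR model}\label{Sec:31}

Let $A\sim N(\phi,\alpha)$ with $\alpha>0$ and $\E\log|A|<0$. Then $\|g\|_2^2=1/(2\sqrt{\pi\alpha})$, so that
\[
C_*=\frac{\alpha^{1/4}}{\pi^{3/4}\sqrt{2\kappa}}.
\]
Under $H_0$, the law of $X_t$ given the past is $N(\phi X_{t-1},\om+\alpha X_{t-1}^2)$. As is well known, the process therefore has the same law as the DAR(1) process (see \cite{L})
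\begin{equation}\label{dar}
X_t=\phi X_{t-1}+\varepsilon_t\sqrt{\om+\alpha X_{t-1}^2}
\end{equation}
with standard normal $\varepsilon_t$. Hence the IM statistics of \cite{LS} for (\ref{dar}) have the same null distribution in (\ref{model}) and can be used there unchanged.

Theorem \ref{lower} applies to them whichever elements of the information matrix are selected, even if the selection depends on the data. For $c<C_*$, their worst-case power over $\cP_n(c)$ is asymptotically at most their size. This does not exclude better power in a particular direction, such as kurtosis.

Although the two models agree under $H_0$, the DAR model has residuals. For comparison, we record an elementary fact about them, with $\Phi=\Phi_1$.

\begin{prop}\label{prop_dar}
In (\ref{dar}), let $\om,\alpha>0$ and let the $\varepsilon_t$ be i.i.d.\ with distribution function $F_n$. Suppose that $(\phi,\om,\alpha)$ is estimated with error $O_P(n^{-1/2})$ along this sequence of models. Then the empirical distribution function $\tilde{\mathbb F}_n$ of the standardized residuals satisfies
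\[
\|\tilde{\mathbb F}_n-\Phi\|_\infty=\|F_n-\Phi\|_\infty+O_P(n^{-1/2}).
\]
\end{prop}

Given such an estimator, the residual Kolmogorov--Smirnov test thus detects $F_n$ whenever $\sqrt n\|F_n-\Phi\|_\infty\to\infty$. The factor $\log n$ in (\ref{Cstar}) is the loss incurred in passing from the DAR model to the RCA model.

\subsection{RCA models of higher order}\label{Sec:32}

With two or more random coefficients, the loss can be a power of $n$. Consider
\[
X_t=\mathbf A_t'(X_{t-1},\dots,X_{t-p})'+e_t,\qquad 1\le t\le n,
\]
with fixed initial values. The $\mathbf A_t$ are i.i.d.\ normal vectors with nonsingular covariance matrix, independent of the i.i.d.\ innovations.

\begin{prop}\label{prop_p}
In this model, let $p\ge2$, $\om\in\Omega$ and $0<s_n=o(n^{-1/(p+1)})$. For large $n$ there are $F_n\in\cP$ with $d(F_n)\ge s_n$ such that the total variation distance between the laws of the sample under $F_n$ and under $\Phi_\om$ tends to zero.
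\end{prop}

\section{Concluding remarks}\label{Sec:4}

Under {\bf A1} and {\bf A2}, we found the exact first-order limit on uniform power in Kolmogorov distance for normality tests in the RCA(1) model, and showed that it is attained without knowledge of the coefficient law. The results are asymptotic and hold for each fixed $g$. The test $\Lambda_n^*$ serves to show that the lower bound is sharp, and we make no claim about its performance in finite samples. We have not treated the case $c=C_*$ or coefficient laws that violate {\bf A2}, and we do not claim that Proposition \ref{prop_p} is sharp.

\section{Appendix}

Let $\F_t=\sigma(X_0,\dots,X_t)$. The constants in $\les$ and $O(\cdot)$ may depend on $g$, $\Omega$ and the fixed functions and parameters of each construction, but not on $n$ or $F$. We always take $n$ large.

We use Freedman's inequality \cite{F}. If $Y_t$ are martingale differences with $|Y_t|\le M$, then
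\begin{equation}\label{freed}
P\Big(\Big|\sum_{t\le n}Y_t\Big|\ge x,\ \sum_{t\le n}\E(Y_t^2|\F_{t-1})\le\sigma^2\Big)\le2\exp\Big(-\frac{x^2}{2\sigma^2+2Mx/3}\Big).
\end{equation}

Under $\Phi_\om$, the transition density is $q(y|x)=\E\vp_\om(y-Ax)$. It is positive, bounded by $\vp_\om(0)$ and Lipschitz in $(x,y)$. Given the coefficients, $A_1X_0$ is centered normal with variance $\om(A_1^2+A_1^2A_0^2+\cdots)$. Hence
\begin{equation}\label{q0}
\E_{\Phi_\om}\,q(0|X_0)=\kappa\vp_\om(0).
\end{equation}

\begin{lm}\label{stab}
Let $F_n\in\cP$ converge weakly to $\Phi_\om$. Under $P_{F_n}$ the following hold.
\begin{enumerate}
\item[(i)] For bounded Lipschitz $f$, $n^{-1}\sum_{t=0}^{n-1}f(X_t)\to\E_{\Phi_\om}f(X_0)$ in probability.
\item[(ii)] If $F_n\to\Phi_\om$ in total variation, then the law of $X_0$ converges in total variation to its law under $\Phi_\om$.
\item[(iii)] If $\nu<\kappa\vp_\om(0)$ and $r_n\to0$, then with probability tending to one all cells meeting $[-r_n,r_n]$ are $\nu$-full.
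\end{enumerate}
\end{lm}

\begin{proof}
Couple $e_t^n\sim F_n$ and $e_t\sim\Phi_\om$ by the quantile transformation, and build the stationary solutions $X_t^n$ and $X_t$ from the same coefficients. The variances are bounded, so $\E|e_0^n-e_0|\to0$. By {\bf A1}, $\E|A|^\beta<1$ for some $\beta\in(0,1]$. Then
\[
\E|X_t^n-X_t|^\beta\le\frac{\E|e_0^n-e_0|^\beta}{1-\E|A|^\beta}\longrightarrow0,
\]
and (i) follows from the ergodic theorem for $\{X_t\}$.

For (ii), compare both $A_1X_0^n+e_1^n$ and $A_1X_0+e_1$ with $A_1X_0^n+e_1$. The first total variation distance is at most that between $F_n$ and $\Phi_\om$. The second is $\les\E\min(1,|A_1||X_0^n-X_0|)\to0$.

For (iii), choose $\nu'\in(\nu,\kappa\vp_\om(0))$. By (\ref{q0}), there is a Lipschitz $f$ with compact support in $\R\setminus\{0\}$ such that $0\le f\le q(0|\cdot)$ and $\E_{\Phi_\om}f(X_0)>\nu'$. For $x\ne0$, the transition density under $F_n$ is $q_n(y|x)=|x|^{-1}\E g((y-e_0^n)/x)$, and
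\[
|q_n(y|x)-q(0|x)|\les x^{-2}\big(|y|+\E|e_0^n-e_0|\big).
\]
So the conditional probability that the observation at time $t$ falls in a given cell meeting $[-r_n,r_n]$ is at least $\delta\{f(X^n_{t-1})-o(1)\}$, uniformly.

Let $N$ count the visits to this cell at times $1,\dots,n-1$, and let $\tilde N$ be the sum of the conditional probabilities. By (i), with probability tending to one, $\tilde N\ge\nu'n\delta$ for all these cells. For $z>0$, successive conditioning gives $\E\exp\{-zN+(1-e^{-z})\tilde N\}\le1$. Taking $z$ small, we get $P(N<m_\nu,\tilde N\ge\nu'n\delta)\le\exp(-c'n^{1/3})$ for some $c'>0$. A union bound over the cells completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

Rescaling the data and $\Omega$, we may assume $\om=1$, and we omit this subscript. Since $c<C_*$, we can fix $0<a<b<1/2$ and $\lambda>0$ with
\[
\lambda(b-a)>c,\qquad \gamma:=\pi^2\kappa\|g\|_2^2\lambda^2=\Big(\frac{\lambda}{2C_*}\Big)^2<1 .
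\]
Put $r=n^{-a/2}$ and $U=(0,r]\cap n^{-b}\mathbb Z$. For $u,v\in U$, define $\tau=\tau(u,v)\in(0,\infty]$ by $|u-v|=n^{-\tau}$.

Fix a smooth even function $\zeta$ supported in $[-1,1]$, with $\zeta(0)=1$ and $\int\zeta=0$. For $u\in U$ and $\T\in[a,b]$, let
\[
\zeta_{u,s}(y)=\zeta\Big(\frac{y-u}s\Big),\qquad
D_u^\T=\int_{n^{-\T}}^{n^{-a}}\zeta_{u,s}\,\frac{ds}s,\qquad
F_u=\Phi+\frac{\lambda}{\sqrt n}D_u^b .
\]

We first check that $F_u\in\cP_n(c)$. We have $F_u'/\vp=1+O(n^{b-1/2})$ uniformly, and $\int D_u^b(y)dy=\int yD_u^b(y)dy=0$. Hence $F_u$ is a distribution function with mean zero and variance one. Suppose that $\|F_u-\Phi_{\om'}\|_\infty<c\ell/\sqrt n$ for some $\om'\in\Omega$. As $F_u(1)=\Phi(1)$, we get $|\om'-1|\les\ell/\sqrt n$, and so $|\Phi(u)-\Phi_{\om'}(u)|\les r\ell/\sqrt n$. This contradicts $F_u(u)-\Phi(u)=\lambda(b-a)\ell/\sqrt n$.

For smooth compactly supported real functions $D$ and $H$, define
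\[
\cA_xD(y)=\E D'(y-Ax),\qquad
\langle D,H\rangle_x=\int\frac{\cA_xD(y)\,\cA_xH(y)}{q(y|x)}\,dy,\qquad
Q(D,H)=\int|\xi|\,\hat D(\xi)\overline{\hat H(\xi)}\,d\xi .
\]
The next two lemmas hold uniformly in $u,v\in U$ and $\T,\T'\in[a,b]$.

\begin{lm}\label{info}
The function $f(x)=\langle D_u^\T,D_v^{\T'}\rangle_x$ satisfies
\begin{equation}\label{fb}
\|f\|_\infty\les n^b,\qquad\int|f|\les\ell^2,\qquad\int|f(x)|\min(1,|x|)\,dx\les r,
\end{equation}
and
\[
\int f=\frac{\|g\|_2^2}{\vp(0)}\,Q(D_u^\T,D_v^{\T'})+O(\ell^2\sqrt r).
\]
\end{lm}

\begin{proof}
Let $0<s\le n^{-a}=r^2$. We claim that
\begin{equation}\label{two}
|\cA_x\zeta_{u,s}(y)|\les\frac{q(y|x)}s,\qquad \|\cA_x\zeta_{u,s}\|_1\les\min\Big(1,\frac{s^2}{x^2}\Big).
\end{equation}
The first bound follows from $|\zeta'_{u,s}|\les\vp/s$, and the bound $1$ in the second from $\|\zeta'_{u,s}\|_1\les1$. Since $\int\zeta=0$, the function $\zeta_{u,s}$ has a compactly supported primitive $Z$ with $\|Z\|_1\les s^2$. Two integrations by parts give $\cA_x\zeta_{u,s}(y)=x^{-2}\int Z(y-zx)\,dg'(z)$, and {\bf A2} yields the remaining bound.

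Thus $\langle\zeta_{u,s},\zeta_{u,s}\rangle_x\les s^{-1}\min(1,s^2/x^2)$. As a function of $x$, this bound has supremum $1/s$ and integral $O(1)$, and its integral against $\min(1,|x|)$ is $O(\sqrt s)$. The Cauchy--Schwarz and Minkowski inequalities now give (\ref{fb}).

Next, $|q(y|x)-\vp(0)|\les\min(1,|x|+|y|)$. Also $\int|\cA_x\zeta_{u,s}(y)|\,|y|\,dy\les r+|x|$, because $\zeta_{u,s}$ is supported in $[-2r,2r]$ and $\E|A|<\infty$. Together with (\ref{two}), this gives
\[
\iint(\cA_x\zeta_{u,s}(y))^2\Big|\frac1{q(y|x)}-\frac1{\vp(0)}\Big|\,dy\,dx
\les\frac1s\int\min\Big(r+|x|,\frac{s^2}{x^2}\Big)dx\les\sqrt r+\frac sr\les\sqrt r,
\]
where we split the integral at $|x|=r$. By the Cauchy--Schwarz inequality, replacing $q$ by $\vp(0)$ therefore changes $\int f$ by $O(\ell^2\sqrt r)$.

Finally, $\cA_xD$ has Fourier transform $-i\xi\hat D(\xi)\hat g(x\xi)$, and $\int|\hat g(x\xi)|^2dx=2\pi\|g\|_2^2/|\xi|$. By Plancherel's theorem, $\iint\cA_xD\,\cA_xH\,dy\,dx=\|g\|_2^2\,Q(D,H)$.
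\end{proof}

\begin{lm}\label{logcor}
We have $Q(D_u^\T,D_v^{\T'})=2\pi^2\ell\,(\T\wedge\T'\wedge\tau-a)_++O(1)$. If $\tau\le3a/4$, then $Q(D_u^\T,D_v^{\T'})=O(r)$.
\end{lm}

\begin{proof}
Put $z=|u-v|$ and
\[
k(s,s',z)=Q(\zeta_{u,s},\zeta_{v,s'})=ss'\int|\xi|\,\hat\zeta(s\xi)\hat\zeta(s'\xi)\cos(z\xi)\,d\xi .
\]
For $s'\le s$, bounding $\hat\zeta(s'\xi)$ by a constant gives
\[
|k(s,s',z)|\les\frac{s'}s,\qquad|k(s,s',z)-k(s,s',0)|\les\frac{s'}s\,\frac{z^2}{s^2}.
\]
Plancherel's theorem also gives
\[
Q(D,H)=\iint\frac{\{D(y)-D(y')\}\{H(y)-H(y')\}}{(y-y')^2}\,dy\,dy'.
\]
If $z\ge4(s\vee s')$, the two supports are at least $z/2$ apart, so $|k(s,s',z)|\les ss'/z^2$. Integrating this against $ds\,ds'/(ss')$ gives $O(n^{-2a}/z^2)$, which proves the second assertion.

The same bounds show that, for $z>0$,
\[
\big|k(s,s',z)-k(s,s',0)1\{s\vee s'\ge z\}\big|\les\frac{s\wedge s'}{s\vee s'}\min\Big(\frac{z}{s\vee s'},\frac{s\vee s'}z\Big)^2 .
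\]
The right side has integral $O(1)$ over $(0,\infty)^2$ against $ds\,ds'/(ss')$. For every $z\ge0$, it thus remains to integrate $k(s,s',0)$ over
\[
\{n^{-\T}\le s\le n^{-a},\ n^{-\T'}\le s'\le n^{-a},\ s\vee s'\ge z\}.
\]
This region differs from $\{n^{-\T}\vee n^{-\T'}\vee z\le s\le n^{-a},\ s'>0\}$ only where one of $n^{-\T},n^{-\T'},n^{-a},z$ lies between $s$ and $s'$. Such pairs contribute $O(1)$. Since $\int_0^\infty\hat\zeta(s'\xi)ds'=\pi/|\xi|$, we have $\int_0^\infty k(s,s',0)\,ds'/s'=2\pi^2$. The first assertion follows.
\end{proof}

Let $\eta=a/20$, and fix a finite set $\Theta\subset[a,b]$ that contains $a$ and $b$ and has gaps at most $\eta$. Define
\[
G_{u,t}^\T=\frac{\lambda}{\sqrt n}\,\frac{\cA_{X_{t-1}}D_u^\T(X_t)}{q(X_t|X_{t-1})},\qquad
W_{uv}^{\T\T'}=\frac{\lambda^2}n\sum_{t=1}^n\langle D_u^\T,D_v^{\T'}\rangle_{X_{t-1}} .
\]
By (\ref{two}), $|G_{u,t}^\T|\les n^{b-1/2}$. Under $P_\Phi$ the $G_{u,t}^\T$ are martingale differences, and $W_{uv}^{\T\T'}=\sum_t\E_\Phi(G_{u,t}^\T G_{v,t}^{\T'}|\F_{t-1})$.

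\begin{lm}\label{bracket}
There are numbers $\epsilon_n\to0$ such that the following event $\mathcal E$ has probability tending to one under $P_\Phi$, and under $P_{F_{u'}}$ uniformly in $u'\in U$: for all $u,v\in U$ and $\T,\T'\in\Theta$,
\[
\big|W_{uv}^{\T\T'}-2\gamma\ell\,(\T\wedge\T'\wedge\tau-a)_+\big|\le\epsilon_n\ell,
\qquad\mbox{and}\qquad|W_{uv}^{\T\T'}|\le\epsilon_n\ \mbox{ if }\tau\le3a/4 .
\]
\end{lm}

\begin{proof}
Under each of these laws, the transition density is $q(y|x)\{1+O(n^{b-1/2})\}$. Moreover $|q(y|x)-q(0|x)|\les\min(1,|y|)$. For $f$ as in Lemma \ref{info}, (\ref{fb}) therefore gives
\[
\E(f(X_t)|\F_{t-1})=q(0|X_{t-1})\int f+O(r+\ell^2n^{b-1/2}),\qquad\E(f(X_t)^2|\F_{t-1})\les n^b\ell^2 .
\]
By (\ref{freed}), the sum $\sum_{t=1}^nf(X_t)$ differs from the sum of its conditional means by more than $n^{7/8}$ with probability at most $2\exp(-n^{1/4})$. There are $O(n)$ functions $f$, and shifting the time index by one changes the sum by $O(n^b)$. Hence, with probability tending to one, simultaneously for all indices,
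\[
W_{uv}^{\T\T'}=\lambda^2\bar q_n\int f+o(1),\qquad\bar q_n=\frac1n\sum_{t=0}^{n-1}q(0|X_t).
\]
Apply Lemma \ref{stab}(i) along an arbitrary sequence of the laws in question. With (\ref{q0}), it shows that $\bar q_n\to\kappa\vp(0)$ in probability, uniformly over these laws. Lemmas \ref{info} and \ref{logcor} now give the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $P_u$ be the law of the chain with innovation distribution $F_u$ and with $X_0$ distributed as under $P_\Phi$. By Lemma \ref{stab}(ii), the total variation distance between $P_u$ and $P_{F_u}$ tends to zero uniformly in $u$. Also
\[
L_u:=\frac{dP_u}{dP_\Phi}=\prod_{t=1}^n(1+G_{u,t}^b).
\]
The smallest power is at most the average power over $u\in U$. It thus suffices to show that $\bar L=|U|^{-1}\sum_uL_u\to1$ in $L^1(P_\Phi)$.

Put $Z_u^\T=\sum_tG_{u,t}^\T$ and
\[
\mathcal B_u=\mathcal E\cap\{Z_u^\T\le2\gamma(\T-a)\ell+\eta\ell\ \mbox{ for all }\T\in\Theta\},\qquad
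\tilde L=\frac1{|U|}\sum_{u\in U}L_u1_{\mathcal B_u}.
\]
Under $P_u$, $Z_u^\T-W_{uu}^{\T b}$ is a sum of martingale differences of size $O(n^{b-1/2})$. Its total conditional variance is at most $2W_{uu}^{\T\T}$, which is $O(\ell)$ on $\mathcal E$. By (\ref{freed}) and Lemma \ref{bracket}, $P_u(\mathcal B_u)\to1$ uniformly in $u$. Hence $\E_\Phi\tilde L\to1$.

For the second moment, let $\mu_t$ be the conditional expectation under $P_\Phi$ of
\[
(1+G_{u,t}^b)(1+G_{v,t}^b)\exp(-G_{u,t}^\T)
\]
given $\F_{t-1}$. Then $L_uL_v\exp(-Z_u^\T)/\prod_t\mu_t$ has mean one. Expand the exponential and use $\log\mu_t\le\mu_t-1$. On $\mathcal E$, the terms of order three and higher sum to $O(n^{b-1/2}\ell)$, and so
\begin{equation}\label{mgf}
\sum_t\log\mu_t\le W_{uv}^{bb}-W_{uu}^{\T b}-W_{uv}^{\T b}+\tfrac12W_{uu}^{\T\T}+o(1).
\end{equation}
If $\tau\le3a/4$, take $\T=a$. Since $D_u^a=0$, we obtain $\E_\Phi L_uL_v1_{\mathcal E}\le1+o(1)$, uniformly over these pairs.

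If $\tau>3a/4$, let $\tau'=(\tau\vee a)\wedge b$, and let $\T$ be the largest element of $\Theta$ not exceeding $\tau'$. On $\mathcal E$, the right side of (\ref{mgf}) is $2\gamma\ell\{\tau'-a-\frac32(\T-a)\}+o(\ell)$. On $\mathcal B_u$ we have $1\le\exp\{2\gamma(\T-a)\ell+\eta\ell-Z_u^\T\}$. Since $\tau'-\T\le\eta$,
\[
\E_\Phi L_uL_v1_{\mathcal B_u}\le n^{\gamma(\T-a)+2\gamma(\tau'-\T)+\eta+o(1)}\le n^{\gamma(\T-a)+4\eta}.
\]
The pairs assigned to $\T>a$ have $|u-v|\le n^{-\T}$, and those assigned to $\T=a$ have $|u-v|\le n^{-3a/4}$. In both cases they form a fraction $O(n^{-(\T-a)-a/4})$ of $U^2$. As $\gamma<1$, all pairs with $\tau>3a/4$ together contribute $O(n^{4\eta-a/4})=o(1)$ to $\E_\Phi\tilde L^2$.

Therefore $\E_\Phi\tilde L^2\le1+o(1)$, and $\tilde L\to1$ in $L^2(P_\Phi)$. Since $\bar L\ge\tilde L$ and $\E_\Phi\bar L=1$, it follows that $\bar L\to1$ in $L^1(P_\Phi)$.
\end{proof}

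\subsection{Proof of Theorem \ref{upper}}

Note that $I_t^\nu$ is $\F_{t-1}$-measurable. For $F\in\cP$, let
\[
\Omega_n(F)=\Big\{\om\in\Omega:\int_0^\ell|\hat F(\xi)-\hat\Phi_\om(\xi)|\,\frac{d\xi}\xi\le\frac{4\ell^{7/8}}{\sqrt n}\Big\}.
\]

\begin{lm}\label{low}
(i) $P_{\Phi_\om}(R_n(\om)\le\ell^{7/8}/\sqrt n)\to1$ uniformly in $\om\in\Omega$.

(ii) With $P_F$-probability tending to one, uniformly in $F\in\cP$, every $\om\in\Omega$ with $R_n(\om)\le\ell^{7/8}/\sqrt n$ belongs to $\Omega_n(F)$.
\end{lm}

\begin{proof}
Write $\|H\|_*=\int_0^\ell|H(\xi)|\log_2(2\ell/\xi)\,d\xi/\xi$. The conditional mean of $e^{i\xi X_t/j}$ is $\hat F(\xi/j)\hat g(\xi X_{t-1}/j)$. Let $\tilde M_j$ be obtained from $M_j$ by subtracting these conditional means. It has at most $j\rho m_{\nu_0}/\delta$ nonzero terms, each with conditional variance $\les\min(1,\xi^2)$ before normalization. Hence
\[
\E|\tilde M_j(\xi)|^2\les\min(1,\xi^2)\frac{\ell^{3/2}}n,\qquad\E\|\tilde M_j\|_*\les\frac{\ell^{3/4}(\log\ell)^2}{\sqrt n}.
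\]
Suppose that all cells in $[0,2\rho)$ are $\nu_0$-full. Since $\hat g$ is Lipschitz,
\[
M_j(\xi)-\tilde M_j(\xi)=\hat F(\xi/j)\Gamma(\xi)+O(\delta\xi),\qquad\Gamma(\xi)=\frac1\rho\int_0^\rho\hat g(\xi x)\,dx .
\]
Put $\Xi_\om(\xi)=\hat F(\xi)-e^{-3\om\xi^2/8}\hat F(\xi/2)$. On the same event,
\begin{equation}\label{Rn}
\sup_{\om\in\Omega}\big|R_n(\om)-\|\Gamma\,\Xi_\om\|_*\big|\le\|\tilde M_1\|_*+\|\tilde M_2\|_*+O(\delta\ell),
\end{equation}
and the right side is $o_P(\ell^{7/8}/\sqrt n)$ uniformly in $F$.

If $F=\Phi_\om$, then $\Xi_\om=0$. By Lemma \ref{stab}(iii) and compactness of $\Omega$, the cells are full with probability tending to one uniformly in $\om$. This proves (i).

For (ii), a finite $R_n(\om)$ implies that the cells are full. Also $|\Gamma|\ge1/2$ on $[0,\ell]$, since $\rho\ell\to0$. By (\ref{Rn}), with probability tending to one, every $\om$ in question has $\|\Xi_\om\|_*\le4\ell^{7/8}/\sqrt n$. The continuous function $H=\hat F-\hat\Phi_\om$ vanishes at zero and satisfies
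\[
H(\xi)=e^{-3\om\xi^2/8}H(\xi/2)+\Xi_\om(\xi).
\]
Thus $|H(\xi)|\le\sum_{k\ge0}|\Xi_\om(2^{-k}\xi)|$, and integration gives $\int_0^\ell|H(\xi)|\,d\xi/\xi\le\|\Xi_\om\|_*$.
\end{proof}

Now fix $(w,\nu)$. The function $B$ is bounded by one and supported in $\ell/2\le|\xi|\le1/h$. In particular, $\psi(x,y)=0$ unless $|x|\les1/\ell$. Moreover,
\begin{equation}\label{kernel}
|\pa_x^j\pa_y^k\psi(x,y)|\les(h+|x|+|y|)^{-1-j-k},\qquad j+k\le2 .
\end{equation}
To see this, put $\chi_0(\xi)=\chi(\xi)-\chi(2\xi)$ and insert the partition of unity $\sum_s\chi_0(s\xi)$, where $s$ runs over the integer powers of $2$. Then $\psi(x,y)=\sum_{s\ge h/4}s^{-1}\Psi_s(x/s,y/s)$, with
\[
\Psi_s(x,y)=\frac1{2\pi}\int i\,\mathrm{sgn}(\xi)\chi_0(\xi)B(\xi/s)w(x\xi)e^{i\xi y}d\xi .
\]
Since $|\xi^kB^{(k)}(\xi)|\les1$ for each $k$, the functions $\Psi_s$ are bounded in the Schwartz space uniformly in $s$ and $n$. Summing over $s$ gives (\ref{kernel}).

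Comparing values within each cell, we have for every compactly supported $f\in C^1$
\begin{equation}\label{riem}
\Big|\frac\delta{m_\nu}\sum_tI_t^\nu f(X_{t-1})-\int f\Big|\le\delta\int|f'|,
\end{equation}
provided that all cells meeting the support of $f$ are $\nu$-full. If $f\ge0$, the resulting upper bound on the sum holds without this proviso.

\begin{lm}\label{size}
There is $n_0(w,\nu)$, not depending on $g$, such that for $n\ge n_0(w,\nu)$ and all $\om\in\Omega$,
\[
P_{\Phi_\om}\Big(T_n(w,\nu)>(1+\ell^{-1/4})\sqrt{\vp_\om(0)}\Big)\le\ell^{-2}.
\]
\end{lm}

\begin{proof}
No constant in this proof depends on $g$. If $e\sim F$ is independent of $A$, then
\begin{equation}\label{mean}
\E_F\psi(x,Ax+e-u)=\frac1{2\pi}\int i\,\mathrm{sgn}(\xi)B(\xi)w(x\xi)\hat g(x\xi)\hat F(\xi)e^{-i\xi u}d\xi .
\end{equation}
For $F=\Phi_\om$ this is $O(e^{-\om_1\ell^2/8})$. As $\delta/m_\nu\le1/(\nu n)$, the conditional means of the terms of $S(u)$ also sum to $O(e^{-\om_1\ell^2/8})$.

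Let $f(x)=\int\psi(x,y)^2dy$. By Plancherel's theorem and (\ref{kernel}),
\[
\int f=\frac1{2\pi}\int\frac{B(\xi)^2}{|\xi|}\,d\xi\le\frac1\pi\log\frac{2\sqrt n}{\ell^{3/2}},\qquad\delta\int|f'|\les\frac\delta h\longrightarrow0 .
\]
The transition density is at most $\vp_\om(0)$. So by the upper bound in (\ref{riem}), the conditional variances of the terms of $S(u)$ sum to at most
\[
\sigma^2=\frac{\vp_\om(0)\,\ell}{2\pi\nu n}.
\]
The centered terms are bounded by $M\les1/(nh)$. For $x=(1+\ell^{-1/4}/2)\sigma\sqrt\ell$ we have $Mx/\sigma^2\les\ell^{-1/2}$, and (\ref{freed}) gives
\[
P_{\Phi_\om}\big(|S(u)|>(1+\ell^{-1/4})\sigma\sqrt\ell\big)\le2\exp(-\ell/2-\ell^{3/4}/4).
\]
Since $|\mathcal G|\le3\ell\sqrt n$, the lemma follows by a union bound.
\end{proof}

\begin{lm}\label{power}
Let $c>0$, $F_n\in\cP_n(c)$ and $\om_n\in\Omega_n(F_n)$, and suppose that $F_n\to\Phi_\om$ weakly. If $\nu<\kappa\vp_\om(0)$ and $\varrho:=\int w\hat g>0$, then under $P_{F_n}$,
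\[
T_n(w,\nu)\ge\{1-o_P(1)\}\,c\varrho\sqrt{2\pi\nu}.
\]
\end{lm}

\begin{proof}
Put $\Delta=F_n-\Phi_{\om_n}$ and $d_n=\|\Delta\|_\infty\ge c\ell/\sqrt n$, and let $K_h=h^{-1}K(\cdot/h)$. We first find a deterministic $u\in\mathcal G$ with
\begin{equation}\label{smooth}
|\Delta*K_h(u)|\ge\{1-o(1)\}d_n,
\end{equation}
arguing as in Esseen's smoothing inequality. The normal tails beyond $\pm\ell/2$ are $o(d_n)$. By monotonicity of $F_n$, there is therefore $u_0\in[-\ell/2,\ell/2]$ with $|\Delta(u_0)|\ge\{1-o(1)\}d_n$. If $\Delta(u_0)>0$, monotonicity also gives $\Delta\ge\{1-o(1)\}d_n$ on $[u_0,u_0+3\ell^{3/4}/\sqrt n]$. Take $u\in\mathcal G$ in the middle third of this interval. Then (\ref{smooth}) holds because $h=o(\ell^{3/4}/\sqrt n)$. If $\Delta(u_0)<0$, use the interval to the left of $u_0$.

Let $\mu(x)$ be the difference between the values of (\ref{mean}) at $F_n$ and at $\Phi_{\om_n}$. Integration by parts gives
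\[
\mu(x)=-\E\int\pa_y\psi(x,Ax+z-u)\Delta(z)\,dz .
\]
By (\ref{kernel}) and $\E|A|<\infty$, it follows that $\delta\int|\mu'|\les\delta d_n/h=o(d_n)$. Next, $\Delta$ is integrable and $\hat\Delta(\xi)=i\{\hat F_n(\xi)-\hat\Phi_{\om_n}(\xi)\}/\xi$. Integrating (\ref{mean}) in $x$ and using $\om_n\in\Omega_n(F_n)$, we get
\[
\int\mu=\frac{\varrho}{2\pi}\int B(\xi)\hat\Delta(\xi)e^{-i\xi u}d\xi=\varrho\,\Delta*K_h(u)+O\Big(\frac{\ell^{7/8}}{\sqrt n}\Big).
\]
Lemma \ref{stab}(iii) allows us to apply (\ref{riem}) to $\mu$. The contribution of $\Phi_{\om_n}$ is negligible, as in Lemma \ref{size}. Hence, with probability tending to one, the conditional means of the terms of $S(u)$ sum to $\varrho\,\Delta*K_h(u)+o(d_n)$.

The same integration by parts, applied to $\psi^2$, gives
\[
\E_{F_n}\psi(x,Ax+e-u)^2\les\frac1{h+|x|}+\frac{d_n}{(h+|x|)^2}.
\]
The left side vanishes for $|x|>1$. The right side varies by a bounded factor within each cell, since $\delta\le h$. So the martingale part of $S(u)$ has variance $\les(\ell+d_n/h)/n=o(d_n^2)$. With (\ref{smooth}), this yields $|S(u)|\ge\{1-o_P(1)\}\varrho d_n$, as required.
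\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $J_n$ be the largest integer $J\le\ell$ such that $n\ge n_0(w_j,\nu_j)$ for all $1\le j\le J$. It tends to infinity and does not depend on $g$. By Lemmas \ref{low}(i) and \ref{size}, under $H_0$ the true $\om$ satisfies (\ref{test}) with probability tending to one, uniformly over $\Omega$. This proves the first assertion.

Suppose that the second assertion fails. Then, along a subsequence, there are $F_n\in\cP_n(c)$ whose acceptance probabilities stay away from zero. By Lemma \ref{low}(ii), $\Omega_n(F_n)$ is eventually nonempty. Choose $\om_n\in\Omega_n(F_n)$, and pass to a further subsequence along which $\om_n\to\om$.

The functions $\hat F_n$ are uniformly Lipschitz, so the definition of $\Omega_n(F_n)$ implies that $\hat F_n\to\hat\Phi_\om$ pointwise. Hence $F_n\to\Phi_\om$ weakly. The same argument applies to any other choice of points in $\Omega_n(F_n)$. As the weak limit is unique, the sets $\Omega_n(F_n)$ shrink to $\{\om\}$.

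For $w\in\mathcal W$, the number $\int w\hat g$ is real, and its supremum over $\mathcal W$ is $\|\hat g\|_2=\sqrt{2\pi}\|g\|_2$. Moreover,
\[
c\,\sqrt{2\pi}\|g\|_2\sqrt{2\pi\kappa\vp_\om(0)}=\frac c{C_*}\sqrt{\vp_\om(0)}>\sqrt{\vp_\om(0)} .
\]
By density, some fixed $j$ has $\nu_j<\kappa\vp_\om(0)$ and $c\sqrt{2\pi\nu_j}\int w_j\hat g>\sqrt{\vp_\om(0)}$.

By Lemma \ref{power}, with probability tending to one, every point of $\Omega_n(F_n)$ violates the second inequality in (\ref{test}). By Lemma \ref{low}(ii), with probability tending to one, every other point of $\Omega$ violates the first. So the acceptance probability tends to zero, a contradiction.
\end{proof}

\subsection{Proofs for Section \ref{Sec:3}}

\begin{proof}[Proof of Proposition \ref{prop_dar}]
Since $\om,\alpha>0$, the residuals $\tilde\varepsilon_t$ satisfy $\varepsilon_t=a_t\tilde\varepsilon_t+b_t$ with
\[
\epsilon:=\max_{t\le n}(|a_t-1|+|b_t|)=O_P(n^{-1/2}).
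\]
Let $\mathbb F_n$ be the empirical distribution function of the $\varepsilon_t$. If $\epsilon\le1/4$, then $\tilde{\mathbb F}_n(y)$ lies between the two values $\mathbb F_n(y\pm\epsilon(1+|y|))$, and $\sup_y|\Phi(y\pm\epsilon(1+|y|))-\Phi(y)|\les\epsilon$. Hence
\[
\|\tilde{\mathbb F}_n-\Phi\|_\infty\le\|\mathbb F_n-\Phi\|_\infty+O(\epsilon).
\]
The same argument applies with $\varepsilon_t$ and $\tilde\varepsilon_t$ interchanged. Finally, $\|\mathbb F_n-F_n\|_\infty=O_P(n^{-1/2})$ by the Dvoretzky--Kiefer--Wolfowitz inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_p}]
We may assume $\om=1$. Choose $\zeta$ as in the proof of Theorem \ref{lower}, with $\int y^k\zeta(y)dy=0$ for $0\le k<p$. Let $F_n=\Phi+s_n\zeta(\cdot/s)$ with $s=Cs_n$, where the constant $C$ is so large that $1/2\le F_n'/\vp\le3/2$. Then $F_n\in\cP$. Evaluating at zero gives $d(F_n)\ge s_n$.

Given the lag vector $x\in\R^p$, the two transition densities differ by the convolution of $F_n'-\vp$ with a normal law whose standard deviation is at least a constant multiple of $|x|$. This difference is bounded by half the null transition density. Now $\|F_n'-\vp\|_1\les s$, and $F_n'-\vp$ is the derivative of order $p+1$ of a compactly supported function with $L^1$ norm $O(s^{p+2})$. Hence the $L^1$ norm of the difference, and therefore also the chi-square divergence of the two transition densities, is
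\[
\les s\min\{1,(s/|x|)^{p+1}\}.
\]
This bound has integral $O(s^{p+1})$ over $\R^p$. For $t>p$, the vector $(X_{t-1},\dots,X_{t-p})$ has a density bounded by $\|F_n'\|_\infty^p\le1$ under $F_n$. By the chain rule, the Kullback--Leibler divergence of the law of the sample under $F_n$ from its law under $\Phi$ is $O(s+ns^{p+1})=o(1)$. Pinsker's inequality completes the proof.
\end{proof}

\end{document}
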